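# A Sample-Size Dichotomy for Causal Estimation from Text with Apparent Overlap Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we want the effect of a polite tone on how quickly an email is answered, and the tone can be read off the email. Gui and Veitch handle this failure of overlap by splitting the text into an unknown confounding part and a part driven by the treatment alone. Their estimator also needs an outcome model that extrapolates from one arm to the other. We determine what is possible without such a model. In their graph, the log-likelihood ratio of the whole text equals that of the confounder plus independent noise. Given this ratio, exactly or approximately, we find the minimax error, up to constant factors in its logarithm, under general moment bounds on the confounder's ratio. A dichotomy follows. If a document carries $\Lambda$ nats of evidence about its treatment, the sample size needed for a fixed small error is either polynomial in $\Lambda$ or $\exp(\Theta(\sqrt\Lambda))$. No intermediate growth occurs, and Carleman's condition from the moment problem decides which case holds.

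## 1 Introduction

We study the causal effect of a property of a document, such as politeness, on a reader's response. Topic and other features of the document confound this effect. We cannot simply adjust for the whole document, because it predicts the treatment perfectly or almost perfectly.

Gui and Veitch (2023) argue that this violation of overlap is only apparent. Much of the evidence about the treatment sits in a part of the text that does not confound. They propose adjusting for two fitted outcome regressions, and they assume that both converge faster than $n^{-1/4}$ over all documents. In particular, a regression trained on rude emails must be accurate on polite ones. That assumption supplies the extrapolation that overlap would ordinarily provide. How far can their result be pushed without it?

The first thing to try is weighting by the likelihood ratio of the whole text, which language models can supply (Lin et al., 2023). This typically needs a sample size exponential in the document length. However, it ignores a feature of the causal graph: within each arm, the treatment-only part is independent of the confounding part. The full log-ratio is therefore a noisy measurement of the log-ratio we need, and the noise can be cancelled without knowing its law or finding the decomposition.

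Our contributions are:

1. We identify the controlled direct effect from this noisy log-ratio and estimate it by a convex program that uses no outcome model.
2. We prove upper and lower bounds that match up to constants in the exponent, uniformly over moment conditions on the confounder. They cover both sampling error and error in the supplied ratio.
3. We deduce that the sample complexity is either polynomial or $\exp(\Theta(\sqrt\Lambda))$. The deciding factor is how often confounder values occur that are almost never treated. Such values are harmless when the confounder is observed.

**Related work.** The causal setup comes from Pryzant et al. (2021) and Gui and Veitch (2023). Later work recovers overlap by masking identified treatment words (Neubrander et al., 2026) or by constructing an adjustment representation (Christgau and Hansen, 2024; Clivio et al., 2026). Work on weak or absent overlap restricts the tails of the observed propensity or the class of outcome laws (Khan and Tamer, 2010; Dorn, 2025; Cai et al., 2025). We use neither a representation nor an outcome class. To our knowledge, this literature has no minimax rates for an unknown independent decomposition.

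The closest technique is that of Gassiat et al. (2022). They cancel an unknown noise law from characteristic functions near the origin and continue analytically, in order to recover a light-tailed signal distribution. Pensky (2017) treats linear functionals in deconvolution with known noise. Here the noise is unknown and grows with $\Lambda$, and the signal may have heavy tails.

Several other ideas are borrowed. Expanding around zero tilt to avoid reweighting is familiar in physics (Allton et al., 2002). Moment matching and complex analysis are established tools for minimax bounds (Cai and Low, 2011; Polyanskiy et al., 2017). The square root in our rate has a precedent in bounds on multiple zeros of polynomials (Borwein et al., 1999). Our upper bound uses Bang's (1953) proof of the Denjoy–Carleman theorem; see also Nazarov et al. (2004). Our lower bound uses a periodic form of the classical construction of bump functions (Hörmander, 1983, §1.3).

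## 2 Notation and Problem Setup

A unit has a treatment $A\in\{0,1\}$, a text $X$ and an outcome $Y\in[-1,1]$. Write $P_a$ and $\mathbb E_a$ for the law and expectation given $A=a$. We observe $n$ independent units from each arm. Following Gui and Veitch, we equate intended and perceived treatment.

Fix $B>0$ and a sequence $1\le\sigma_1\le\sigma_2\le\cdots\le\infty$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $B$ and may change between lines. We write $s_-=\max(-s,0)$ and $\log_+u=\max(\log u,0)$.

## 3 Identification and Causal Estimand

**Causal model.** Gui and Veitch divide the text into $X_A$, $X_{A\wedge Z}$ and $X_Z$, where $X_A$ is influenced by $A$ alone. Put $V=X_A$ and $W=(X_{A\wedge Z},X_Z)$. We assume the following.

1. *(Treatment-only part)* An unknown bijection, up to null sets, takes $X$ to $(W,V)$. The two parts are independent within each arm.
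2. *(Outcome)* $\mathbb E_a[Y\mid X]=Q_a(W)$ for some measurable functions $Q_0,Q_1$.
3. *(Overlap for the confounder)* The two laws of $W$ are mutually absolutely continuous, and $S=\log(dP_1^W/dP_0^W)(W)$ satisfies
$$S\le B,\qquad \mathbb E_0[S_-^j]\le\sigma_1\cdots\sigma_j\quad(j\ge1).$$

The first two assumptions come from their graph, and the third quantifies their overlap condition. The bound $S\le B$ is the usual strict overlap condition for effects on the treated. A constant sequence $\sigma_j$ gives two-sided strict overlap, while $\sigma_j\equiv\infty$ adds no restriction. Requiring $\sigma_j$ to be nondecreasing is natural because moment sequences are log-convex.

**Controlled direct effect (CDE).** After adjustment for $W$, their estimand is
$$\tau=\mathbb E_1[Q_1(W)-Q_0(W)]=\mathbb E_1Y-\theta,\qquad \theta=\mathbb E_0[e^SY].$$
If $S$ were observed, sample averages would estimate $\tau$ at rate $n^{-1/2}$, whatever the sequence $\sigma_j$.

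**Identification.** Call a real-valued function $T$ of the text a *score* if
$$T=S+N$$
for some function $N$ of $V$. When the two text laws are mutually absolutely continuous, $\log(dP_1^X/dP_0^X)$ is a score by Assumption 1. Scores also exist when the text determines the treatment. One example is the log-ratio of two factorized text models that are correct for $W$ and arbitrarily smoothed for $V$.

Let $(S',Y')$ be an independent copy of $(S,Y)$ under $P_0$. Swapping the two copies leaves $S+S'+N$ unchanged and reverses the sign of $Y-Y'$. This gives an equation for the law of $(S',Y')$ in which $N$ enters only through the observable $T$.

To state it, let $\mathcal M$ be the convex set of laws $\mu$ on $(-\infty,B]\times[-1,1]$ satisfying $\int e^s\,d\mu=1$ and $\int s_-^j\,d\mu\le\sigma_1\cdots\sigma_j$ for all $j$. Define
$$D_\mu(\omega)=\mathbb E_0\int (Y-y)\,e^{i\omega(T+s)}\,d\mu(s,y),\qquad \theta(\mu)=\int ye^s\,d\mu(s,y).$$

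**Theorem 1.** *Under Assumptions 1–3, let $T$ be any score. Some $\mu\in\mathcal M$ has $D_\mu\equiv0$. Every $\mu\in\mathcal M$ for which $D_\mu$ vanishes near the origin has $\theta(\mu)=\theta$. Hence the law of $(A,T,Y)$ identifies $\tau$.*

Appendix A gives the proof.

## 4 Method

We add one assumption describing the available score.

4. *(Supplied score)* We are given a function $\hat T$, fixed independently of the sample. For some score $T$ and some $\xi\in[0,1]$,
$$\log\mathbb E_0e^T-\mathbb E_0T\le\Lambda,\qquad \mathbb E_0|\hat T-T|\le\xi\Lambda .$$

For the full log-likelihood ratio, the first condition says $\mathrm{KL}(P_0^X\|P_1^X)\le\Lambda$. Thus $\Lambda$ measures the apparent overlap violation. Put
$$\delta=\max\{n^{-1/2},\xi\},\qquad L=\log(1/\delta).$$
We work throughout in the regime of poor overlap, $\Lambda\ge\max\{2,L\}$.

### 4.1 Weighting estimator

If $T$ is the full log-likelihood ratio, the control average of $e^TY$ is unbiased for $\theta$. When $T$ is concentrated under $P_1$, such averages need roughly $\exp\{\mathrm{KL}(P_1^X\|P_0^X)\}$ observations (Chatterjee and Diaconis, 2018). For independent, identically distributed tokens, this divergence and $\Lambda$ both grow linearly with the document length.

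### 4.2 Swap estimator

Let $\hat D_\mu$ be $D_\mu$ with $T$ replaced by $\hat T$ and $\mathbb E_0$ replaced by the control sample average. Set
$$\hat J(\mu)=\int_{\mathbb R}|\hat D_\mu(\omega)|\,\tfrac{\Lambda}{2}e^{-\Lambda|\omega|}\,d\omega .$$
This is convex in $\mu$. Choose $\hat\mu\in\mathcal M$ within $n^{-1/2}$ of the infimum. With $\bar Y_1$ the treated sample mean, report
$$\hat\tau=\bar Y_1-\theta(\hat\mu).$$

**Validity.** The error depends on how many moments survive the noise and on how much those moments say about $e^S$. Define
$$b_j=\min\{\sigma_j,\Lambda\}^{-1/2},\qquad \Omega_k(x)=\sum_{j=1}^k\log(1+b_jx),\qquad \mathcal E_k=\max_{x\ge0}\{\Omega_k(x)-x^2\}.$$
The effective number of moments and the resulting exponent are
$$k_*=\max\{k\ge0:\Omega_k(\sqrt\Lambda)\le L\},\qquad \mathcal E=\mathcal E_{k_*}.$$

**Theorem 2.** *Under Assumptions 1–4,*
$$\mathbb E|\hat\tau-\tau|\le C\exp\big(-c\max\{\mathcal E,\;L^2/\Lambda\}\big).$$

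Appendix B gives the proof.

**Remark 3.** Suppose that $\sigma_j$ is a finite constant, $\xi=0$, and $\Lambda$ is any fixed multiple of $\log n$. Then $\mathbb E|\hat\tau-\tau|\le n^{-1/2+o(1)}$ (Appendix D). In this regime, nearly the rate sought by Gui and Veitch is available with no outcome model.

## 5 Lower Bounds

### 5.1 The minimax error

Let $\mathcal R(n,\xi,\Lambda)$ be the minimax expected absolute error under Assumptions 1–4, for the least favorable text space and supplied function $\hat T$. Estimators may use the entire text.

**Theorem 4.** *For every sequence $(\sigma_j)$,*
$$c\,e^{-C\mathcal E}\le\mathcal R(n,\xi,\Lambda)\le C\,e^{-c\mathcal E}.$$
*The lower bound already holds over two distributions, which can be chosen as follows.*

*(a) If $\delta=n^{-1/2}$, they share the same text laws, $\hat T$ is the exact log-likelihood ratio, and $|\hat T|\le\Lambda$. Their control regressions differ by at most $n^{-1/2}$ in $L^2(P_0)$.*

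*(b) If $\delta=\xi$, the text determines the treatment, and the observed data have the same law under both.*

Appendix C gives the proof. Part (a) shows that unlimited unlabeled text cannot improve the rate, even together with a nearly exact fit to the control outcomes. It also bounds the treated-arm error of any fitted regression $\hat Q_0$ from below, because $\mathbb E_1\hat Q_0$ is an estimator of $\theta$.

**Remark 5.** The independence in Assumption 1 is essential. Without it, the minimax error is at least $c$ for every $n$, even if the text laws are known and $\mathrm{KL}(P_0^X\|P_1^X)\le\log2$ (Appendix D).

### 5.2 The dichotomy

Let $n^*(\alpha,\Lambda)$ be the least $n$ with $\mathcal R(n,0,\Lambda)\le\alpha$.

**Corollary 6.** *Fix $B$ and $(\sigma_j)$, and take $\xi=0$. Constants here may depend on both $B$ and $(\sigma_j)$.*

1. *If $\sum_j\sigma_j^{-1/2}=\infty$, then for every $\alpha>0$ there is a $k$ such that $n^*(\alpha,\Lambda)=O(\Lambda^k)$. Along sequences with $\Lambda\ge\log n$, the risk tends to zero exactly when $\Lambda=n^{o(1)}$.*
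2. *If $\sum_j\sigma_j^{-1/2}<\infty$, then for all small $\alpha$ and all $\Lambda\ge C\log(1/\alpha)$,*
$$\log n^*(\alpha,\Lambda)\asymp\sqrt{\Lambda\log(1/\alpha)}.$$
*Along sequences with $\Lambda\ge\log n$, the risk tends to zero exactly when $\Lambda=o(\log^2n)$.*

Divergence of the series is Carleman's condition on a half-line.

As an example, take $\sigma_j=j^p$. For $p>0$ this corresponds, up to constants in the exponent, to a tail $P_0(S<-t)\approx\exp(-t^{1/p})$. If $\Lambda\ge\log^3n$ and $\kappa=\log n/\log\Lambda\to\infty$, the rates are as follows.

| Tail index | Example | Order of $\log(1/\mathcal R)$ |
|---|---|---|
| $0\le p<1$ | two-sided strict overlap ($p=0$) | $\kappa\log\kappa$ |
| $1\le p<2$ | power-law propensity near zero ($p=1$) | $\kappa^{2-p}$ |
| $p=2$ | critical tail $e^{-\sqrt t}$ | $\log^2\kappa$ |
| $p>2$ | heavier tails | bounded |

Appendix D proves the corollary and these rates.

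By the first row, even two-sided strict overlap gives no polynomial rate once $\log\Lambda/\log\log n\to\infty$. In that regime, no learner achieves Gui and Veitch's $n^{-1/4}$ condition uniformly over their causal model. The condition has to come from additional knowledge about the outcome.

## 6 Discussion

The independence of the treatment-only part has a statistical value of its own. With a score, it always gives a sample size subexponential in $\Lambda$. It gives a polynomial one exactly under Carleman's condition.

The results have limits. The estimator needs an accurate score, which a classifier trained on separated samples will not generally supply; Theorem 4(b) shows that its sensitivity to score error is unavoidable. The constants in the exponents do not match. The convex program is infinite-dimensional, and we have not studied it numerically. Finally, the least favorable documents are abstract real vectors, so restrictions on how language encodes the two parts may allow better rates.

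## A Proof of Causal Identification

Fix $\mu\in\mathcal M$, and draw $(S',Y')\sim\mu$ independently of a control unit. Define a signed measure $\nu$ on $[0,\infty)$ and its Laplace transform by
$$\int\psi\,d\nu=\tfrac12\mathbb E\big[(Y-Y')\,\psi(2B-S-S')\big],\qquad \Delta(z)=\int e^{-zt}\,d\nu(t).$$
The function $\Delta$ is continuous and bounded by 1 on $\operatorname{Re}z\ge0$, and analytic in the interior.

Replace $Y$ by $Q_0(W)$, and use the independence of $N$ and $W$ together with $\mathbb Ee^S=\mathbb Ee^{S'}=1$. This gives
$$D_\mu(\omega)=2e^{2iB\omega}\,\mathbb E_0[e^{i\omega N}]\,\Delta(i\omega),\qquad \theta-\theta(\mu)=2e^{2B}\Delta(1).\tag{A.1}$$

The control law of $(S,Y)$ belongs to $\mathcal M$. For that choice of $\mu$, symmetry gives $\nu=0$, so $D_\mu\equiv0$.

Conversely, suppose $D_\mu$ vanishes near zero. A characteristic function is nonzero near zero, so $\Delta$ vanishes on a segment of the imaginary axis. Schwarz reflection and the identity theorem give $\Delta\equiv0$. Hence $\theta(\mu)=\theta$. ∎

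## B Proof of the Upper Bound

### B.1 Properties of the exponent

**Lemma 7.** *For $k\ge1$, let $x$ attain $\mathcal E_k$, and put $H=\sum_{j\le k}\log_+(b_jx)$.*

1. *$x^2\le k/2$ and $2x\le\sum_{j\le k}\min(b_j,1/x)\le4x$.*
2. *$x^2\le\mathcal E_k\le H+3x^2$ and $H\le\Omega_k(x)\le2\mathcal E_k$.*
3. *For $r\le k$, we have $\mathcal E_r\ge\lambda^2\mathcal E_k$ with $\lambda=r/k$. If $x^2\le\Lambda$, this also holds with $\lambda=\Omega_r(\sqrt\Lambda)/\Omega_k(\sqrt\Lambda)$.*
4. *$k_*\le2L$, $\mathcal E\le L$, and $\mathcal E_{k_*+1}\le4\mathcal E+1$.*

*Proof.* The maximizer is positive and satisfies
$$2x=\sum_{j\le k}\frac{b_j}{1+b_jx}.\tag{B.1}$$
Each summand lies between $\frac12\min(b_j,1/x)$ and $\min(b_j,1/x)$. This proves part 1.

Next, $u/(1+u)\le\log(1+u)\le\log_+u+\min(u,1)$. Hence $2x^2\le\Omega_k(x)\le H+4x^2$, and part 2 follows.

For part 3, suppose $\Omega_r(x)\ge\lambda\Omega_k(x)$ with $\lambda\le1$. Concavity gives
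$$\mathcal E_r\ge\Omega_r(\lambda x)-\lambda^2x^2\ge\lambda^2\mathcal E_k .$$
The supposition holds for $\lambda=r/k$ because $b_j$ is nonincreasing. For $0<s\le1$, the ratio $\log(1+su)/\log(1+u)$ is nondecreasing in $u$: both terms vanish at zero, and the ratio of their derivatives is nondecreasing. Taking $s=x/\sqrt\Lambda$ and $u=b_j\sqrt\Lambda$ gives the supposition for the second value of $\lambda$.

Each term of $\Omega_k(\sqrt\Lambda)$ is at least $\log2$, so $k_*\le2L$. The maximizer for $k_*$ therefore has $x^2\le L\le\Lambda$, and so $\mathcal E\le\Omega_{k_*}(\sqrt\Lambda)\le L$. The last claim follows from part 3, or from $\mathcal E_1\le1/4$ if $k_*=0$. ∎

### B.2 Removing the noise

Keep $\nu$ and $\Delta$ from Appendix A. Define $J(\mu)$ like $\hat J(\mu)$, with $D_\mu$ in place of $\hat D_\mu$. Put $\beta=2B+2$. Minkowski's inequality gives
$$\int t^j\,d|\nu|\le M_j:=\beta^j\sigma_1\cdots\sigma_j,\qquad M_0=1.$$
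Write $\nu_j=\int t^j\,d\nu$ when $M_j<\infty$.

**Lemma 8.** *Let $0<\rho\le1/2$. On a subset of $[-\rho,\rho]$ of measure at least $\rho$,*
$$|\Delta(i\omega)|\le\eta:=\frac{2e^{23\rho\Lambda}}{\rho\Lambda}J(\mu).$$
*If $M_q<\infty$, then for $0\le j<q$,*
$$\frac{|\nu_j|}{j!}\le22^q\rho^{-j}\Big(\eta+\frac{M_q\rho^q}{q!}\Big).\tag{B.2}$$

*Proof.* Put $N_0=N-\log\mathbb E_0e^N$ and $g(z)=\mathbb E_0e^{zN_0}$. The independent summands $S$ and $N$ are integrable because $T$ is. Since $\mathbb E_0e^S=1$ and $\mathbb E_0S\le0$, Assumption 4 gives $\mathbb E_0N_0\ge-\Lambda$. By Jensen's inequality, $|g|\le1$ on the strip $0\le\operatorname{Re}z\le1$, and $g(\rho)\ge e^{-\rho\Lambda}$.

For a bounded analytic function on this strip that is continuous up to the boundary, $\log|g|$ is at most the Poisson integral of its boundary values (Hirschman, 1953). Dropping the nonpositive contribution of the right boundary gives
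$$-\rho\Lambda\le\int_{\mathbb R}\frac{\sin\pi\rho}{2(\cosh\pi\omega-\cos\pi\rho)}\log|g(i\omega)|\,d\omega .$$
The kernel is at least $1/(11\rho)$ on $[-\rho,\rho]$, because $\sin\pi\rho\ge2\rho$ and $\cosh\pi\rho-\cos\pi\rho\le11\rho^2$. By Markov's inequality, $|g(i\omega)|\ge e^{-22\rho\Lambda}$ on this interval outside a set of measure $\rho/2$.

Also, $\int_{-\rho}^{\rho}|D_\mu|\le2e^{\rho\Lambda}J(\mu)/\Lambda$. So $|D_\mu|\le4e^{\rho\Lambda}J(\mu)/(\rho\Lambda)$ outside another set of measure $\rho/2$. The first claim now follows from (A.1).

On the remaining set, Taylor's theorem bounds the polynomial $\sum_{j<q}\nu_j(-i\omega)^j/j!$ by $\eta+M_q\rho^q/q!$. Choose $q$ points of the set greedily, with gaps at least $\rho/(2q)$. On the complex circle of radius $\rho$, the absolute values of their Lagrange basis polynomials sum to at most
$$\sum_{l=1}^q\frac{(4q)^{q-1}}{(l-1)!\,(q-l)!}=\frac{(8q)^{q-1}}{(q-1)!}\le22^q .$$
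Cauchy's coefficient estimate gives (B.2). ∎

### B.3 Extrapolation

**Proposition 9.** *If $J(\mu)\le\sqrt\delta$, then $|\Delta(1)|\le C\exp(-c\max\{\mathcal E,L^2/\Lambda\})$.*

*Proof.* Both exponents are at most $L$, so we may assume $L\ge200$.

*Step 1: a bound using no moments.* Take $\rho=L/(100\Lambda)$ in Lemma 8. Then $\eta\le e^{-L/4}$. Since $|\Delta|\le1$, the Poisson inequality for the half-plane gives
$$\log|\Delta(1)|\le\frac1\pi\int_{\mathbb R}\frac{\log|\Delta(i\omega)|}{1+\omega^2}\,d\omega\le-\frac{L^2}{800\pi\Lambda}.\tag{B.3}$$

*Step 2: the low moments are small.* Let $\varepsilon\in(0,1/2)$ be a small constant depending on $B$. Suppose $q=2r\ge2$ satisfies
$$\sigma_q\le\Lambda,\qquad \Omega_q(\sqrt\Lambda)\le\varepsilon L.\tag{B.4}$$
Then $q\le2\varepsilon L$. Take $\rho=q/(10^5\beta\Lambda)$ in Lemma 8. We have
$$\eta\le(10^5e\beta)^qe^{-L/2},\qquad \frac{M_q\rho^q}{q!}\ge\prod_{j\le q}\frac{\sigma_j}{10^5\Lambda}\ge10^{-5q}e^{-2\varepsilon L}.$$
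For small enough $\varepsilon$, it follows that $\eta\le M_q\rho^q/q!$.

Now use $M_q\le M_l(\beta\Lambda)^{q-l}$ and $q!/l!\ge(q/e)^{q-l}$ in (B.2). For $j\le l\le r$, this yields
$$\frac{|\nu_j|}{j!}\le2\cdot22^q\,\frac{M_q\rho^{q-l}}{q!}\le2\cdot22^q\Big(\frac e{10^5}\Big)^{q-l}\frac{M_l}{l!}\le e^{-q}\frac{M_l}{l!}.\tag{B.5}$$

*Step 3: Bang's argument.* Define $f(u)=\int\cos(u\sqrt t)\,d\nu(t)$. Then $\Delta(1)=\mathbb Ef(Z)$, where $Z$ is normal with mean 0 and variance 2.

Put $\lambda_{2j-1}=\lambda_{2j}=\sqrt{\beta\sigma_j}$ and $K_p=\lambda_1\cdots\lambda_p$. The moment bounds and Cauchy–Schwarz give $|f^{(p)}|\le K_p$ for $p\le q$. Let
$$\Phi(u)=\max_{0\le p\le q}\frac{|f^{(p)}(u)|}{e^pK_p}.$$
Odd derivatives of $f$ vanish at zero, and $|f^{(2j)}(0)|=|\nu_j|$. So (B.5) with $l=j$ gives $\Phi(0)\le e^{-q}$.

Suppose $\Phi(u)\le e^{-p}$ for some $1\le p\le q$, and let $|h|\le1/(e\lambda_p)$. For $j<p$, Taylor's theorem with remainder in $f^{(p)}$ gives
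$$|f^{(j)}(u+h)|\le e^{-p}\sum_{l=j}^pe^lK_l\frac{|h|^{l-j}}{(l-j)!}\le e^{-p}e^jK_j\,e^{e\lambda_p|h|}.$$
Terms with $j\ge p$ contribute at most $e^{-p}$ to $\Phi$. Hence $\Phi(u+h)\le e^{-(p-1)}$. Iterating from $p=q$ shows that, for $0\le l\le r$,
$$|f(u)|\le e^{-2l}\quad\text{whenever}\quad|u|\le\frac2{e\sqrt\beta}\sum_{j=l+1}^rb_j .$$

Let $x$ and $H$ be as in Lemma 7 with $k=r$, and take $l=\lfloor x^2\rfloor$. Part 1 of that lemma gives $\sum_{j=l+1}^rb_j\ge2x-l/x\ge x$. The Gaussian tail bound then yields
$$|\Delta(1)|\le e^{2-2x^2}+e^{-x^2/(e^2\beta)}.\tag{B.6}$$

*Step 4: Taylor expansion.* Now let $l=\#\{j\le r:b_jx>1\}$. Expand $e^{-t}$ with remainder at most $t^l/l!$ and apply (B.5):
$$|\Delta(1)|\le\frac{2M_l}{l!}=2e^{-2H}\frac{(\beta x^2)^l}{l!}\le2e^{-2H+\beta x^2}.$$
Take a weighted geometric mean of this bound and (B.6), with a small weight on this one. By Lemma 7(2),
$$|\Delta(1)|\le Ce^{-c(H+3x^2)}\le Ce^{-c\mathcal E_r}.\tag{B.7}$$
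The final bound also holds trivially for $r=0$.

*Step 5: choosing $r$.* Let $q_1\le k_*$ be the largest integer with $\Omega_{q_1}(\sqrt\Lambda)\le\varepsilon L$. Then $\mathcal E\le\varepsilon^{-2}\mathcal E_{q_1+1}$. This follows from Lemma 7(3) if $q_1<k_*$, and from monotonicity otherwise.

Let $q_2=\#\{j\le q_1:\sigma_j\le\Lambda\}$ and $r=\lfloor q_2/2\rfloor$. Either $r=0$ or (B.4) holds. Since $b_j=\Lambda^{-1/2}$ for $q_2<j\le q_1$, every $x\ge0$ satisfies
$$\Omega_{q_1+1}(x)\le2\Omega_r(x)+(2+2L/\sqrt\Lambda)\,x .$$
Concavity gives $2\Omega_r(x)-x^2/2\le8\{\Omega_r(x/4)-(x/4)^2\}\le8\mathcal E_r$. Therefore
$$\mathcal E\le C(1+\mathcal E_r+L^2/\Lambda).$$
Combining this with (B.3) and (B.7) proves the proposition. ∎

### B.4 Proof of Theorem 2

The quantity $\hat J(\mu)$ depends on $\mu$ only through two functions in a separable $L^1$ space. So $\hat\mu$ can be chosen measurably from a countable family.

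At each $\omega$, add the absolute errors of the sample estimates of $\mathbb E_0[Ye^{i\omega T}]$ and $\mathbb E_0[e^{i\omega T}]$. Let $\zeta$ be the integral of this sum against $\frac\Lambda2e^{-\Lambda|\omega|}\,d\omega$. Each error has expectation at most $n^{-1/2}+|\omega|\xi\Lambda$. Thus
$$\sup_{\mu\in\mathcal M}|\hat J(\mu)-J(\mu)|\le\zeta,\qquad\mathbb E\zeta\le4\delta .$$
Theorem 1 gives $\min J=0$, so $\mathbb EJ(\hat\mu)\le9\delta$. Hence $J(\hat\mu)\le\sqrt\delta$ except with probability $9\sqrt\delta$.

Since $|\theta(\hat\mu)-\theta|\le2$ always, Proposition 9 and (A.1) give
$$\mathbb E|\hat\tau-\tau|\le\delta+18\sqrt\delta+Ce^{-c\max\{\mathcal E,L^2/\Lambda\}}.$$
The maximum is at most $L$, so the last term absorbs the first two. ∎

## C Proof of the Lower Bound

### C.1 A perturbation with vanishing moments

Put $K=k_*+1$ and $v=1/(88b_K^2)$. On $[-\pi,\pi]$, let $t(u)=v(1-\cos u)$.

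**Lemma 10.** *There is a real function $w$ on $[-\pi,\pi]$ such that*

1. *$\int t^jw=0$ for $0\le j<K$;*
2. *$\int t^j|w|\le\prod_{l\le j}(44b_l^2)^{-1}$ for every $j\ge0$;*
3. *$\int e^{-t}w\ge ce^{-C\mathcal E}$.*

*Proof.* Let $x$ and $H$ be as in Lemma 7 with $k=K$. Put $b_0'=1$ and $b_j'=\max\{b_K,\min(b_j,1/x)\}$ for $1\le j\le K$. Define
$$d_j=\Big\lceil\frac{b_j'}{b_K}\Big\rceil,\qquad F_j(u)=\Big(\frac{\sin(d_ju/2)}{d_j\sin(u/2)}\Big)^2,\qquad d=\sum_{j=0}^K(d_j-1),\qquad\gamma=\prod_{j=1}^K\Big(\frac{b_j'}{b_j}\Big)^2 .$$
Set
$$w(u)=\frac{\gamma d_0}{2\pi}\cos\big((d+K)u\big)\prod_{j=0}^KF_j(u).$$

Each Fejér kernel $F_j$ has degree $d_j-1$. Its Fourier coefficients are symmetric and nonnegative, and they sum to one. So $2\pi w/(\gamma d_0)$ is a convex combination of the functions $\cos(lu)$ with $K\le l\le2d+K$. Since $t^j$ has degree $j$, part 1 follows.

We have $\frac{d_0}{2\pi}\int F_0=1$, $F_j\le1$, and $tF_j\le(44b_j'^2)^{-1}$. Since $b_j'\le b_j$ for $j\ge1$, these facts give part 2 for $j\le K$. For larger $j$, use also $t\le(44b_K^2)^{-1}$.

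For part 3, recall that $\frac1{2\pi}\int e^{-t}\cos(lu)\,du=e^{-v}I_l(v)$, where $I_l$ is the modified Bessel function. The standard relations $0<I_{l+1}\le I_l$ and $I_{l-1}-I_{l+1}=(2l/v)I_l$ imply
$$I_l\ge I_0e^{-\chi(l)},\qquad\chi(l)=l\log(1+2l/v).$$
Restricting the integral to $|u|\le b_K$ gives $e^{-v}I_0(v)\ge b_K/(2\pi)$. Also, $\gamma\ge e^{-2H}$ and $d_0\ge1/b_K$. Therefore
$$\int e^{-t}w\ge\frac1{2\pi}\exp\{-2H-\chi(4d)-\chi(2K)\}.$$

For $j\ge1$ we have $d_j-1\le\min(b_j,1/x)/b_K$. Lemma 7(1) thus gives $d\le(1+4x)/b_K$, and so $\chi(4d)\le C(1+x^2)$.

Equation (B.1) gives $Kb_K^2\le2b_Kx(1+b_Kx)$, so $1+Kb_K^2\le(1+b_Kx)^3$. Hence
$$\chi(2K)\le CK\log(1+Kb_K^2)\le C\,\Omega_K(x).$$
By parts 2 and 4 of Lemma 7, all three terms in the exponent are at most $C(1+\mathcal E)$. ∎

### C.2 Two latent models

Put $p_0=1-e^{-\min(B,1)}$. In the control arm, let $R$ have density $p_0|w|$ on $[-\pi,\pi]$, with its remaining mass uniform on $[4,5]$. Define $S$ and $h$ as functions of $R$:

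- On $[-\pi,\pi]$, set $S=-t(R)$ and $h=\operatorname{sign}w(R)$.
- On $[4,5]$, set $S=s_0$ and $h=0$, where $s_0$ is chosen so that $\mathbb E_0e^S=1$.

Since $\int|w|\le1$, we have $0\le s_0\le\min(B,1)$. Lemma 10(2) gives the moment bounds of Assumption 3.

Independently, let $N'$ be a sum of $K$ independent uniform variables on $[0,\Lambda/(2K)]$. Put $N=N'-\log\mathbb Ee^{N'}$ and $T=S+N$. Then $\mathbb E_0e^T=1$ and $|T|\le\Lambda$, so the first condition of Assumption 4 holds.

For continuous $\psi$ with $|\psi|\le1$, the function $s\mapsto\mathbb E\psi(s+N)$ has $K$th derivative bounded by $(4K/\Lambda)^K$. Taylor's theorem and Lemma 10 give
$$|\mathbb E_0[h\,\psi(T)]|\le\frac{(4K/\Lambda)^K}{K!}\int t^K|w|\le\prod_{j\le K}\frac1{4b_j^2\Lambda}\le e^{-2\Omega_K(\sqrt\Lambda)}\le\delta^2 .$$
Consequently, $r(T)=\mathbb E_0[h\mid T]$ satisfies
$$\mathbb E_0r(T)^2\le\mathbb E_0|r(T)|\le\delta^2.\tag{C.1}$$

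We now define two models, indexed by a sign. Given $(R,N)$, let $G$ have density $(1\pm hg)/2$ for $g\in[-1,1]$. Set $W=(R,G)$ and $V=N$.

Obtain the treated law by multiplying the control law by $e^Se^N$. This preserves the independence of $W$ and $V$, and it makes $S$ the log-likelihood ratio of $W$.

Control outcomes take values in $\{-1,1\}$ with conditional mean $G/2$. Treated outcomes are zero. Since $\mathbb E_0[G\mid R]=\pm h/3$,
$$|\tau_+-\tau_-|=\frac{p_0}3\int e^{-t}w\ge ce^{-C\mathcal E}.\tag{C.2}$$

It remains to encode the latent variables as a text. The triple $(T,G,R)$ has a joint density. Its successive conditional distribution functions, written $F_\pm$, therefore produce independent uniform variables, and the transformation is invertible almost surely (Rosenblatt, 1952).

### C.3 Part (a)

Set $X=(T,U_1,U_2)$, where $U_1=F_\pm(G\mid T)$ and $U_2=F_\pm(R\mid T,G)$. The tilt between the arms depends only on $T$, so in both arms $U_1$ and $U_2$ are uniform and independent of each other and of $T$. The law of $T$ does not depend on the sign. Hence the two models share the same text laws, and $\hat T=T$ is their exact log-likelihood ratio.

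Given $T$, the density of $G$ is $(1\pm r(T)g)/2$. A fixed quantile $g$ of the density $(1+rg)/2$ has derivative in $r$ equal to
$$\frac{1-g^2}{2(1+rg)}\le1 .$$
The values decoded from the same text therefore satisfy $|G_+-G_-|\le2|r(T)|$. By (C.1), the two control regressions differ by at most $\delta$ in $L^2(P_0)$.

Two laws on $\{-1,1\}$ with means $m,m'\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(m-m')^2$. The divergence between the full samples is thus at most $\frac43n\delta^2=\frac43$. Pinsker's inequality and Le Cam's two-point bound give, for every estimator $\tilde\tau$,
$$\max_\pm\mathbb E_\pm|\tilde\tau-\tau_\pm|\ge\tfrac12\big(1-\sqrt{2/3}\big)|\tau_+-\tau_-|.$$
Now apply (C.2).

### C.4 Part (b)

Encode a treated unit as $(1,T,U_1,U_2)$, as above. Encode a control unit as
$$X=\big(0,\;G,\;F_\pm(T\mid G),\;F_\pm(R\mid T,G)\big),$$
and take $V=(A,N)$. Since $\int w=0$, the variable $G$ is uniform among controls under both signs. The observed data therefore have the same law in the two models.

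Let $T_+$ and $T_-$ be the scores decoded from a text, and supply $\hat T=T_+$ in both models. Among controls, given $G$, the two scores are quantile transforms of the same uniform variable. Both take values in $[-\Lambda,\Lambda]$. Their conditional mean distance is therefore at most $2\Lambda$ times the total variation distance between their conditional laws. Averaging over $G$ and using (C.1),
$$\mathbb E_0|T_+-T_-|\le\Lambda\,\mathbb E_0|r(T)|\le\Lambda\xi .$$
Both models thus satisfy Assumption 4. Every estimator has expected error at least $|\tau_+-\tau_-|/2$ under one of them, and (C.2) gives the lower bound.

The upper bound in Theorem 4 is Theorem 2. ∎

## D Proofs of the Remaining Claims

**Corollary 6.** Since $\sigma_j^{-1/2}\le b_j\le1$,
$$\mathcal E_k\ge\tfrac12\sum_{j\le k}\sigma_j^{-1/2}-1,\qquad\Omega_k(\sqrt\Lambda)\le\tfrac k2\log(4\Lambda).$$

Suppose the series diverges. Taking $n=\lceil(4\Lambda)^k\rceil$ gives $k_*\ge k$, and $L\le\Lambda$ holds for large $\Lambda$. Theorem 4 then gives error at most $\alpha$ for a large fixed $k$. The same inequalities give consistency when $\Lambda=n^{o(1)}$. If instead $\Lambda\ge n^a$ along a subsequence for some $a>0$, then $k_*$ stays bounded there, because every $\sigma_j$ is finite. So $\mathcal E\le k_*^2/4$ is bounded, and the risk does not tend to zero.

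Suppose the series converges, with sum $\Gamma$. Then $\Omega_{k_*}(x)\le x(\Gamma+2L/\sqrt\Lambda)$, so $\mathcal E\le\Gamma^2/2+2L^2/\Lambda$. Theorems 2 and 4 give
$$ce^{-C\Gamma^2}e^{-C\log^2n/\Lambda}\le\mathcal R(n,0,\Lambda)\le Ce^{-c\log^2n/\Lambda}.$$
Both claims of part 2 follow.

**The table.** Let $p\le2$ and $\Lambda\ge\log^3n$. Every term of $\Omega_{k_*+1}(\sqrt\Lambda)$ has order $\log\Lambda$, so $k_*\asymp\kappa$.

For $p<1$, taking $x=\sqrt k$ gives $\mathcal E_k\gtrsim k\log k$ for large $k$. Lemma 7(1) gives the reverse bound.

For $1\le p\le2$, put $\Gamma_k=\sum_{j\le k}j^{-p/2}$. Then $\mathcal E_k\le\Gamma_k^2/4$. At $x=\Gamma_k/8$, the indices with $b_jx>1$ contribute at most $2x$ to $\Gamma_k$. Hence $\Omega_k(x)\ge\frac x2(\Gamma_k-2x)=3x^2$, and $\mathcal E_k\asymp\Gamma_k^2$.

The last row follows from the convergent case above.

**Remark 3.** Take $q=\lceil\log n/(2\log\log n)\rceil$ and $\rho=q/\Lambda$. Expanding $e^{-t}$ to order $q$ and applying (B.2) gives
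$$|\Delta(1)|\le C^q\big(\rho^{-q}J(\hat\mu)+1/q!\big),$$
where $C$ now also depends on $\sigma_1$. The claim follows from $\mathbb EJ(\hat\mu)\le9n^{-1/2}$, $(C/\rho)^q=n^{o(1)}$, and $q!=n^{1/2+o(1)}$.

**Remark 5.** Let $X=(V,U)$, where $V$ is binary and $U$ is an independent uniform variable. Set $P_0(V=1)=1/(2n)$ and $P_1(V=1)=1/2$. Then $\mathrm{KL}(P_0^X\|P_1^X)\le\log2$.

Put $\lambda=\tanh(\min(B,1)/2)$. Let $W$ be the $U$-quantile of the density $(1\pm\lambda Vg)/2$ on $[-1,1]$. Generate outcomes as in Appendix C with $G=W$.

Then $|S|\le\min(B,1)$, so Assumptions 2 and 3 hold. The two effects differ by $\lambda/6$. The testing argument of C.3 applies with $r=\lambda V$, since $\mathbb E_0r^2\le1/n$. It gives error at least $c$ for every $n$. ∎
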